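# The Spectral Radius of Generalized Poisson Networks: Mean Connectivity versus the Heaviest Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carallo, Casarin and Peruzzi (2026) bound the distance between the spectral radius of a Generalized Poisson network and that of its mean matrix. We show that, under overdispersion, the spectral radius equals the larger of the spectral radius of the mean matrix and the heaviest edge weight, up to a dimension-free additive error. The intensities are arbitrary, and no spectral gap, low rank or minimal density is required. For edge means that are bounded and mutually comparable, the error is $O(1)$ at every density, whereas the earlier bound can be of order $\sqrt{N\log N}$ on $N$ nodes. We deduce the exact threshold at which the mean matrix stops predicting the spectral radius and eigenvector centrality.

*Keywords:* Overdispersion, Concentration Inequalities, Eigenvector Centrality, Random Matrices, Phase Transition.

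## 1 Introduction

The spectral radius governs how fast information or contagion spreads on a network, and its eigenvector measures node centrality. A fitted model delivers a mean matrix $\Lambda$, so one needs to know what $\Lambda$ says about the spectral radius $\varrho(Y)$ of the observed network $Y$. For Generalized Poisson (GP) weights, Carallo, Casarin and Peruzzi (2026, Proposition 3) give

$$|\varrho(Y)-\varrho(\Lambda)|\le C\big(v\sqrt{\log N}+K_{\psi}\log N\big)\tag{1}$$

with probability at least $1-2N^{-c}$. Here $v^2$ is the largest variance of a node strength and $K_\psi$ is a sub-exponential norm of the weights.

This paper makes three contributions. First, it locates $\varrho(Y)$ for every overdispersed GP network, replacing the term $K_\psi\log N$ by an explicit centering with the exact constant and second-order correction. Second, it replaces $v\sqrt{\log N}$ by a dimension-free error, which examples show to be sharp. Third, it derives a sharp transition for connectivity and centrality.

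Regarding general bounds, (1) rests on Weyl's inequality $|\varrho(Y)-\varrho(\Lambda)|\le\|Y-\Lambda\|$. Sharp norm estimates for matrices with independent entries are due to Bandeira and van Handel (2016), Latała, van Handel and Youssef (2018) and, most recently, Fang (2026) and Meller (2026). Since $\mathbb E\|Y-\Lambda\|^2\ge v^2$, this route cannot give an error below order $v$. Smaller errors are known under additional structure. Following Füredi and Komlós (1981), Chakrabarty, Chakraborty and Hazra (2020) treat finite-rank Bernoulli graphs with degrees above $(\log N)^8$. O'Rourke, Vu and Wang (2018) and Eldridge, Belkin and Wang (2018) improve on Weyl's inequality through the interaction between the noise and the leading eigenvectors, an idea we also use.

Regarding sparse networks, Krivelevich and Sudakov (2003) show that the spectral radius of an Erdős–Rényi graph is asymptotically the larger of the mean degree and the square root of the maximum degree. Benaych-Georges, Bordenave and Knowles (2019) study inhomogeneous versions. The closest weighted result is that of Ganguly, Hiesmayr and Nam (2024): for constant mean degree and i.i.d. weights with heavier than Gaussian Weibull tails, the largest weight determines the largest eigenvalue to first order. Our result has additive precision, allows any mean matrix, and covers the window in which the mean and the heaviest edge compete.

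Section 2 explains the role of large weights. Section 3 states the results, Section 4 applies them, and Section 5 concludes. All proofs are in the Supplement.

## 2 Overdispersion and Large Edge Weights

For $\theta\in[0,1)$, the law $\mathcal{GP}(\lambda,\theta)$ gives mass $\lambda(\lambda+\theta k)^{k-1}e^{-\lambda-\theta k}/k!$ to $k=0,1,\dots$ Its mean is $\lambda/(1-\theta)$ and its variance-to-mean ratio is
$$K=(1-\theta)^{-2}.$$
It is the law of a sum of a Poisson$(\lambda)$ number of independent *clusters* with the Borel distribution $\mathbb P(\xi=k)=e^{-\theta k}(\theta k)^{k-1}/k!$, $k\ge1$ (Consul, 1989).

When $\theta>0$, clusters have an exponential tail, and one cluster of size of order $K\log N$ can outweigh the mean structure. Bound (1) cannot resolve this competition. Indeed $v^2\ge K\varrho(\Lambda)$, so (1) gives a small relative error only if $\varrho(\Lambda)\gg K\log N$. The dispersion ratios estimated by Carallo et al. range from about $15$ to over $10^4$, so we seek bounds that are uniform as $\theta\uparrow1$.

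## 3 The Spectral Radius of GP Networks

### 3.1 Model and notation

Let $Y$ be a symmetric $N\times N$ matrix with zero diagonal and independent entries $Y_{ij}\sim\mathcal{GP}(\lambda_{ij},\theta)$, $i<j$. The $\lambda_{ij}\ge0$ are arbitrary and not all zero. Put $\Lambda=\mathbb EY$, $X=Y-\Lambda$, $\varrho=\varrho(\Lambda)$, $M=\max_{i,j}Y_{ij}$, and
$$v^2=K\max_i\sum_j\Lambda_{ij},\qquad \mu^2=\max_i\sum_j\Lambda_{ij}^2,\qquad m=\max_{i,j}\Lambda_{ij},\qquad r=\frac{\operatorname{Tr}\Lambda^2}{\varrho^2}.$$
Then $m\le\mu\le\varrho\le v^2/K$ and $1\le r\le N$. For $\theta>0$ define
$$n=e+(1-\theta)\sum_{i<j}\lambda_{ij},\qquad \tau=\frac{\log n-\frac32\log\log n}{\theta-1-\log\theta},\qquad L=\max\{\varrho,\tau\}.$$

For $\theta<0$, the GP formula must be restricted to $\lambda+\theta k>0$ and renormalized. In that case $\Lambda$ is the actual mean and we set $K=1$.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\|A\|_{L^q}=(\mathbb E\|A\|^q)^{1/q}$. Fix $\theta_0\in(0,1)$. The constants $c,C$, and those implicit in $\asymp$, depend only on $\theta_0$ when $\theta\ge\theta_0$ is assumed. Otherwise they are absolute.

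### 3.2 Preliminary results

The first result says that the norm of a sum is close to the larger of the two norms when the summands interact weakly.

**Lemma 1 (Interaction).** *Let $A,X$ be symmetric matrices with $\|A\|,\|X\|\le z$. Then*
$$\|A+X\|\le z+\frac{2\|AXA\|+6\|AX^2\|}{z^2}.$$
*If $\|X\|\le z/2$, then also $\|A+X\|\le z+2\|AXA\|/z^2+4\|AX\|^2/z^3$.*

The interaction terms can be controlled without a spectral gap because $\Lambda$ has nonnegative entries.

**Proposition 1 (Filtered Noise).** *Let $\theta\in[0,1)$, $B=\Lambda/\varrho$ and $\delta=\mu^2/\varrho^2$. For every integer $p\ge1$:*

*(a)* $\|X\|_{L^{2p}}\le CN^{1/(2p)}\big(v+\sqrt{Kmp}+Kp\big)$;

*(b)* $\|BX\|_{L^{2p}}\le Cr^{1/(2p)}\big(v+\sqrt{Kmp}+\sqrt\delta Kp\big)$;

*(c)* $\|BXB\|_{L^{2p}}\le Cr^{1/(2p)}\big(\sqrt\delta\, v+\sqrt{Kmp}+\delta Kp\big)$;

*(d)* $\|BX^2\|_{L^{2p}}\le Cr^{1/(2p)}\big(v^2+Kp\,(K+\sqrt{Kmp}+\sqrt\delta Kp)\big)$, *provided $Kp\ge\max\{v,m\}$.*

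*Parts (a)–(c) also hold for $\theta\in(-1,0)$.*

Part (a) is a bound of the familiar Bandeira–van Handel type. The next result removes the unspecified constant from its last term.

**Proposition 2 (Heaviest Edge).** *Let $\theta\in[\theta_0,1)$, $u\ge1$ and $w>0$. With probability at least $1-Ce^{-u}$,*
$$M\ge\tau-CKu,\qquad \|X\|\le\max\{\tau,w\}+C\Big(Ku+m+\frac{v^2}{w+v}\Big).$$

### 3.3 Main result

**Theorem 1 (Spectral Radius).** *Let $u\ge1$. Each of the following holds with probability at least $1-Ce^{-u}$.*

*(i) If $\theta\in[\theta_0,1)$, then for arbitrary $N$ and $\Lambda$,*
$$\big|\varrho(Y)-\max\{\varrho(\Lambda),\tau\}\big|\le C\mathcal E,\qquad \mathcal E=Ku+\frac{v^2}{L+v}+\mu+\sqrt{m\varrho}.$$
*The same bound holds with the observed heaviest weight $M$ in place of $\tau$ on the left.*

*(ii) If $\theta\in(-1,1)$ and $\varrho\ge C_0K(u+\log N)$, where $C_0$ is a large absolute constant, then with $\bar u=u+\log r$,*
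$$|\varrho(Y)-\varrho(\Lambda)|\le C\Big(v\,\frac{v+\mu}{v+\varrho}+\sqrt{Km\bar u}+\frac{\mu^2}{\varrho^2}K\bar u\Big).$$

For example, fix $\theta>0$, and let all expected strengths equal $d$ with all edge means at most $1/d$. Then part (i) gives
$$\varrho(Y)=\max\{d,\tau\}+O_{\mathbb P}(1),$$
whatever the values of $N$ and $d$ and whatever the pattern of admissible edges.

Part (ii) covers the whole range in which (1) gives a small relative error. Each of its terms is at most the corresponding term of Proposition 1(a) with $p=\lceil u+\log N\rceil$.

None of the three contributions $Ku$, $v^2/(L+v)$ and $\mu+\sqrt{m\varrho}$ can be dropped from $\mathcal E$.

**Proposition 3 (Sharpness).** *Fix $\theta\in[\theta_0,1)$.*

*(a) If $n\ge2e$ and $\tau\ge\varrho$, then $\mathbb P(\varrho(Y)>L+Ku)\ge ce^{-Cu}$ for all $u\ge1$.*

*(b) For a star with any fixed edge mean $m$, we have $\varrho(Y)\ge L+v^2/(3(L+v))$ with probability tending to one as $N\to\infty$.*

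*(c) Fix $k\ge1$ and take $\lceil e^{km/(3K)}\rceil$ disjoint cliques on $k+1$ nodes, with edge mean $m\to\infty$. Then $\mu=\sqrt{m\varrho}$, $v^2/(L+v)\le K$, and $\varrho(Y)\ge L+\mu/2$ with probability tending to one.*

Overdispersion is also necessary in Theorem 1(i). If $\theta=0$ and $\lambda_{ij}=1/N$, then $\varrho,v,\mu$ are bounded and $M$ is bounded in probability. Yet $\varrho(Y)$ is at least the square root of the maximum degree, which diverges.

## 4 Applications

### 4.1 Predicting connectivity and centrality

The sufficient condition for $\varrho(Y)/\varrho(\Lambda)\to1$ that follows from (1) can now be replaced by an exact criterion.

**Corollary 1 (Threshold).** *Consider a sequence of networks with $\theta\ge\theta_0$ and $v+\mu=o(\varrho)$. Then $\varrho(Y)/L\to1$ in probability. In particular, $\varrho(Y)/\varrho(\Lambda)\to1$ in probability if and only if $\limsup\tau/\varrho(\Lambda)\le1$.*

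Eigenvector centrality changes at the same point.

**Corollary 2 (Centrality).** *Let $\theta\ge\theta_0$, $u\ge1$ and $\varrho\ne\tau$. With probability at least $1-Ce^{-u}$, every nonnegative unit leading eigenvector $x$ of $Y$ satisfies*
$$\Big|\frac{x^\top\Lambda x}{\varrho}-\mathbb I\{\varrho>\tau\}\Big|\le\frac{C\mathcal E}{\min\{\varrho,|\varrho-\tau|\}}.$$

When the right side is small, the centrality vector nearly maximizes the quadratic form of $\Lambda$ if $\varrho>\tau$, and captures a negligible share of that maximum if $\varrho<\tau$.

### 4.2 Dynamic specifications

In the models of Carallo et al., the log-mean of an edge at time $t$ is $\alpha_i+\alpha_j+f_t$, minus a squared latent distance in the latent space model. Our results apply conditionally on the past and on the current parameters and latent variables. If the node effects and latent positions are bounded, then the edge means are mutually comparable, whatever the value of $f_t$.

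**Corollary 3 (Comparable Means).** *Let $\theta\ge\theta_0$ and $\Lambda_{ij}\ge m/H$ for all $i\ne j$. For every $N$, $m$ and $u\ge1$, with probability at least $1-Ce^{-u}$,*
$$\big|\varrho(Y)-\max\{\varrho(\Lambda),\tau\}\big|\le C(\theta_0,H)\big(Ku+\sqrt{Kmu}\big).$$

Replacing $u$ by $u+\log T$ makes the bound simultaneous over $T$ dates. For fixed $\theta$, the transition $\varrho=\tau$ occurs at
$$\varrho(\Lambda)=\frac{\log N-\frac12\log\log N}{\theta-1-\log\theta}+O(1).$$

## 5 Conclusion

The spectral radius of an overdispersed GP network is determined, up to a dimension-free error, by its mean matrix and its heaviest edge. The mean matrix alone suffices only above an explicit threshold. For $\theta\le0$ we improve (1) in the range $\varrho(\Lambda)\ge C\log N$. We do not describe the sparser range for these values of $\theta$, where nodes of high degree also matter.

## References

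Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Benaych-Georges, F., Bordenave, C. and Knowles, A. (2019). Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. *Ann. Probab.* 47.

Carallo, G., Casarin, R. and Peruzzi, A. (2026). Generalized Poisson dynamic network models. arXiv:2604.05838.

Chakrabarty, A., Chakraborty, S. and Hazra, R. S. (2020). Eigenvalues outside the bulk of inhomogeneous Erdős–Rényi random graphs. arXiv:1911.08244.

Consul, P. C. (1989). *Generalized Poisson Distributions*. Marcel Dekker.

Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. arXiv:1706.06516.

Fang, Y. (2026). Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, Hexagon 2611.01405.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica* 1.

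Ganguly, S., Hiesmayr, E. and Nam, K. (2024). Spectral large deviations of sparse random matrices. arXiv:2206.06954.

Krivelevich, M. and Sudakov, B. (2003). The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12.

Latała, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.

Meller, R. (2026). Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.

O'Rourke, S., Vu, V. and Wang, K. (2018). Random perturbation of low rank matrices: improving classical bounds. arXiv:1311.2657.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.* 22.

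---

# Supplementary Materials

## A Proofs

All statements are homogeneous in the weights, so we divide $Y$ by $K$ and keep the same symbols. This amounts to setting $K=1$ in the statements. For $\theta\ge0$ we now have
$$\mathbb V(Y_{ij})=\Lambda_{ij}=(1-\theta)\lambda_{ij},\qquad v^2=\max_i\sum_j\Lambda_{ij},\qquad n=e+\sum_{i<j}\Lambda_{ij}.$$
Cluster sizes are rescaled likewise. The letter $K$ keeps its original meaning in the next lemma and its proof.

**Lemma A.1.** *For $\theta\ge0$ we have $\log\mathbb Ee^{tX_{ij}}=\Lambda_{ij}\psi(t)$, where $\psi(t)=t^2/2+\cdots$ has nonnegative Taylor coefficients and $\psi(t)\le2t^2$ for $|t|\le1/2$.*

*For $\theta\ge\theta_0$, put $\kappa=K(\theta-1-\log\theta)$ and $g(x)=x^{-3/2}e^{-\kappa x}$. Then:*

*(a) $1/2\le\kappa\le1/(2\theta_0)$, and $\psi(t)\le Ct^2$ for $|t|\le\kappa$;*

*(b) for $x\ge1$, the number of clusters larger than $x$ on the pair $ij$ is Poisson with mean $\asymp\Lambda_{ij}g(x)$, and $\mathbb P(Y_{ij}>x)\le Ce^{Cm}\Lambda_{ij}g(x)$;*

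*(c) $c\log n\le\tau\le2\log n$ and $ng(\tau)\asymp1$.*

*Proof.* Let $\phi(t)=\mathbb Ee^{t\xi}$. The cluster representation gives $\psi(t)=(\phi(t/K)-1)/(1-\theta)-t$, and hence the claim on the coefficients. The classical identity $\sum_{k\ge1}k^{k-1}(ye^{-y})^k/k!=y$ for $0\le y\le1$ gives
$$\phi\big(\log(1+x)-\theta x\big)=1+x,\qquad 0\le x\le1/\theta-1.$$
At $x=1-\theta$ the argument is at least $1/(2K)$, so $\psi(1/2)\le1/2$. At $x=1/\theta-1$ we get $\psi(\kappa)\le1/\theta$. Also $\kappa=\sum_{k\ge2}(1-\theta)^{k-2}/k$, which gives the bounds on $\kappa$. Both quadratic bounds follow from the nonnegativity of the coefficients.

By Stirling's formula, $\mathbb P(\xi=k)\asymp k^{-3/2}e^{-\kappa k/K}$. Summing over $k>Kx$ gives $\mathbb P(\xi>Kx)\asymp K^{-1/2}g(x)$. For $k\ge1$, the ratio of the GP mass at $k$ to $\lambda\mathbb P(\xi=k)$ is
$$e^{-\lambda}\Big(1+\frac{\lambda}{\theta k}\Big)^{k-1}\le e^{\lambda(1-\theta)/\theta}.$$
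This proves (b). Finally, $\kappa\tau=\log n-\frac32\log\log n$ lies between $0.4\log n$ and $\log n$, and $ng(\tau)=(\tau^{-1}\log n)^{3/2}$. ∎

The next lemma is an elementary variant, for nonnegative matrices, of the graph-sum bounds of Mingo and Speicher (2012). Call $Q$ a *$\delta$-kernel* if it is positive semidefinite, has nonnegative entries, and satisfies $\|Q\|\le1$ and $\max_iQ_{ii}\le\delta$.

**Lemma A.2.** *Take a connected multigraph, loops allowed, with $a$ vertices, $b\ge1$ edges and all degrees even. Give each labelling $(i_x)$ of its vertices by $\{1,\dots,N\}$ the weight $\prod_{\text{edges }xy}Q_{i_xi_y}$, where $Q$ is a $\delta$-kernel. If the label of one vertex is fixed, the weights sum to at most $\delta^{b-a+1}$. The unrestricted sum is at most $\operatorname{Tr}(Q)\,\delta^{b-a}$.*

*Proof.* The graph has no bridge. It can therefore be built from any prescribed vertex by adding $b-a+1$ ears, that is, paths or cycles whose endpoints are already present and whose interior vertices are new. Sum over the interior labels of the ears in reverse order. An ear of length $k$ contributes an entry of $Q^k$, which is at most $\delta$ because $0\preceq Q^k\preceq Q$. In the unrestricted sum, the first ear and its base vertex together contribute $\operatorname{Tr}Q^k\le\operatorname{Tr}Q$. ∎

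**Proof of Lemma 1.** Take $z=1$, and put $\beta=\|AX^2\|$ and $\gamma=\|AXA\|$. Changing both signs if necessary, we may assume that $y=\|A+X\|=1+\varepsilon$ is an eigenvalue of $A+X$, with $\varepsilon>0$ and unit eigenvector $x$. From $(y-X)x=Ax$ and $(y-A)x=Xx$ we get
$$(y-X)X^2x=X^2Ax,\qquad (y-A)Ax=AX(y-X)^{-1}Ax.$$
For $|t|\le1$,
$$0\le\frac t{y-t}-\frac ty\le2t^2+\frac{4t^4}{\varepsilon},$$
and the quartic term is not needed when $t\le1/2$. Hence
$$\varepsilon|X^2x|\le\beta,\qquad \varepsilon|Ax|\le\gamma+2\|AX\|^2+4\beta^2/\varepsilon.$$
If $\varepsilon\le4\beta$, the first claim holds. Otherwise $|Xx|^2\le|X^2x|<1/4$, so $|Ax|\ge1/2$. Since $\|AX\|^2=\|AX^2A\|\le\beta$, we obtain $\varepsilon\le2\gamma+6\beta$.

If $\|X\|\le1/2$, then $|Ax|\ge1/2$ and the quartic term is absent. This gives the second claim. ∎

**Proof of Proposition 1.** Until Step 4, let $\theta\ge0$. Split $X$ into its upper and lower triangular parts. By Jensen's inequality, each may be replaced by its difference with an independent copy. The resulting matrix $U$ has independent symmetric entries with cumulant generating functions $\alpha_{ij}\Psi(t)$, where $0\le\alpha_{ij}\le\Lambda_{ij}$ and $\Psi(t)=\psi(t)+\psi(-t)$. Call any such matrix *admissible*.

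Following the dimension-compression idea of Bandeira and van Handel (2016), we compare with a $p\times p$ matrix $W$ whose i.i.d. entries have cumulant generating function $p\Psi$. For unit vectors $x,y$, Lemma A.1 gives $\mathbb Ee^{|x^\top Wy|/2}\le2e^p$. The norm $\|W\|$ is at most twice the maximum of $|x^\top Wy|$ over $x,y$ in a $1/4$-net of at most $9^p$ points. Thus
$$\mathbb E\|W\|^{2p}\le(Cp)^{2p}.\tag{A.1}$$

*Step 1: parts (a)–(c).* Let $Q_s$ be a $\delta_s$-kernel for $s=0,1$. The moment–cumulant formula expands $\mathbb E\operatorname{Tr}(Q_0UQ_1U^\top)^p$ over partitions $\pi$ of the $2p$ occurrences of $U$ into blocks of even size. Within a block, all occurrences share one row index $i$ and one column index $j$, and a block of size $k$ contributes $\alpha_{ij}\Psi^{(k)}(0)$. Let $\omega_\pi\ge0$ be the product of the factors $\Psi^{(k)}(0)$, and let $b$ be the number of blocks.

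Represent each block by a row node and a column node, joined by a *link*. The $p$ factors $Q_0$ are edges among the row nodes, and the $p$ factors $Q_1$ are edges among the column nodes. Call the connected components formed by these edges *cells*. Within a cell, the degree of a node is the size of its block, so it is even. Suppose there are $a_0$ row cells and $a_1$ column cells, and put $a=a_0+a_1$.

The links connect all cells, because the trace is a single cycle. Choose $a-1$ links forming a spanning tree on the cells, rooted at a row cell, and bound every other link by $m$. Now sum out the cells, starting from the leaves. For a non-root cell, fix the label of the node linked to its parent and apply Lemma A.2. Summing that label against the link then gives at most $v^2$. For the root, use the unrestricted bound. The contribution of $\pi$ is therefore at most
$$\omega_\pi\operatorname{Tr}(Q_0)\,\delta_0^{p-b+a_0-1}\delta_1^{p-b+a_1}v^{2(a-1)}m^{b-a+1}\le\omega_\pi\operatorname{Tr}(Q_0)\,(T/p)^{2p}p^{a+b-1},$$
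where $T=\sqrt{\max\{\delta_0,\delta_1\}}\,v+\sqrt{mp}+\sqrt{\delta_0\delta_1}\,p$.

The contribution of $\pi$ to $\mathbb E\operatorname{Tr}(WW^\top)^p$ is exactly $\omega_\pi p^{a+b}$. By (A.1), $\sum_\pi\omega_\pi p^{a+b-1}\le(Cp)^{2p}$, and so
$$\mathbb E\|Q_0^{1/2}UQ_1^{1/2}\|^{2p}\le\operatorname{Tr}(Q_0)\,(CT)^{2p}.\tag{A.2}$$
The identity is a $1$-kernel, and $B^2$ is a $\delta$-kernel with trace $r$. Parts (a)–(c) follow.

*Step 2: the off-diagonal part of $X^2$.* Assume $p\ge\max\{v,m\}$. We use standard decoupling (Vershynin, 2018, Section 6.1). Assign each unordered pair of nodes to one of two classes by independent fair coins, and split $X=X_1+X_2$ accordingly. The off-diagonal part of $X^2$ is four times the average of $X_1X_2$ over the coins. After conditioning on the coins, splitting into triangular parts and symmetrizing, it suffices to bound $BU_1U_2$ for independent admissible $U_1,U_2$.

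Expand $\mathbb E\operatorname{Tr}(B^2U_1U_2U_2^\top U_1^\top)^p$ as in Step 1, with identity matrices between consecutive random factors. Now $\pi$ is a pair of partitions, with $b_1$ and $b_2$ blocks. There are three kinds of cells:

- $a_0$ cells of row nodes of $U_1$, joined by the $p$ factors $B^2$;
- $a_1$ cells of column nodes of $U_1$ and row nodes of $U_2$;
- $a_2$ cells of column nodes of $U_2$.

Each cell of the second kind contains a row node of $U_2$, so $a_1,a_2\le b_2$. Put $a=a_0+a_1+a_2$, $b=b_1+b_2$ and
$$\varepsilon=\max\{\sqrt\delta,\ v^2/p^2,\ \sqrt{m/p}\}\le1.$$
The spanning tree argument bounds the contribution of $\pi$ by
$$\omega_\pi r\,\delta^{p-b_1+a_0-1}v^{2(a-1)}m^{b-a+1}\le\omega_\pi r\,p^{a+b-1}\varepsilon^{\,2p+(2b_2-a_1-a_2)+(a_0-1)}\le\omega_\pi r\,p^{a+b-1}\varepsilon^{2p}.$$
For independent copies $W_1,W_2$ of $W$, (A.1) gives
$$\sum_\pi\omega_\pi p^{a+b-1}=p^{-1}\mathbb E\operatorname{Tr}(W_1W_2W_2^\top W_1^\top)^p\le(Cp)^{4p}.$$
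Hence $\|BU_1U_2\|_{L^{2p}}\le Cr^{1/(2p)}p^2\varepsilon$, which is within the bound in (d).

*Step 3: the diagonal of $X^2$.* The diagonal is a sum of two matrices $D=\operatorname{diag}(|V_i|^2)$, where the $V_i$ are the independent rows of a triangular part of $X$. Apply (A.2) with $Q_0$ the projection on coordinate $i$ and $Q_1=I$. By Jensen's and Markov's inequalities, for some absolute $C_*$ and all integers $k\ge1$,
$$\mathbb P\big(|V_i|^2>C_*(v^2+mk+k^2)\big)\le e^{-k}.$$
Put $F_i=(|V_i|^2-C_*v^2)_+$ and $F=\operatorname{diag}(F_i)$. Integrating the tail gives, for $k\le p$,
$$\mathbb EF_i^{2k}\le\big(C(mk+k^2)\big)^{2k}\le(C'p)^{2k}\,k!\,p^{k-1}.$$

In $\mathbb E\operatorname{Tr}(B^2F^2)^p$, group the terms by the partition of the $p$ indices into classes of equal values. For a partition with $b$ classes, Lemma A.2 bounds the sum of the products of entries of $B^2$ by $r\delta^{p-b}$. Summed over all such partitions, the product of the factorials of the class sizes equals $\frac{p!}{b!}\binom{p-1}{b-1}\le p^{p-b}\binom{p-1}{b-1}$. Therefore
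$$\mathbb E\|BF\|^{2p}\le r(Cp)^{2p}(1+\delta p^2)^{p-1}.$$
Since $\|BD\|\le C_*v^2+\|BF\|$, part (d) follows.

*Step 4: $\theta<0$.* We use the convex-order argument of Whitt (1985). Let $P$ be the truncated GP law, and let $P^\circ$ be the Poisson law with the same mean, which we may take to be positive. On the support of $P$, $\log(P_k/P_k^\circ)$ is an affine function of $k$ plus $(k-1)\log(\lambda+\theta k)$. The latter is a concave sequence: its second derivative is negative for $k\ge1$, and its second difference at $k=1$ is $\log(1+2\theta/\lambda)<0$. Thus $\{k:P_k>P_k^\circ\}$ is an interval.

Given a convex $f$, choose an affine $l$ with $f\le l$ on this interval and $f\ge l$ at the other integers. Then
$$\sum_kf(k)(P_k-P_k^\circ)=\sum_k(f-l)(k)\,(P_k-P_k^\circ)\le0.$$
The powers of norms in (a)–(c) are convex in each entry. Replacing the entries one at a time reduces these bounds to the case $\theta=0$. ∎

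**Proof of Proposition 2.** *Step 1: the lower bound.* Let $t=Cu$ with $C$ large. If $n\le2e$ or $\tau-t<1$, the bound on $M$ is trivial after increasing the constant. Otherwise, by Lemma A.1, the number of clusters larger than $\tau-t$ is Poisson with mean at least $cng(\tau-t)\ge c'e^{\kappa t}\ge u$. Hence $\mathbb P(M\le\tau-t)\le e^{-u}$.

*Step 2: truncation.* Put
$$\eta=u+m+\frac{v^2}{w+v},\qquad z=\max\{\tau,w\}+C_1\eta,$$
with $C_1\ge40$ large. Then $z\ge\max\{w,v,\eta\}$, and so $v^2/z\le2\eta$. By Lemma A.1,
$$\sum_{i<j}\mathbb P(Y_{ij}>z+t)\le e^{-u-t/2},\qquad t\ge0.$$
Let $\hat Y_{ij}=\min\{Y_{ij},z\}$. It follows that $Y=\hat Y$ with probability at least $1-e^{-u}$, and that $\|\mathbb E(Y-\hat Y)\|\le2$.

Let $Z$ be the difference of $\hat Y$ and an independent copy. As $z\ge40$, we can choose an integer $\ell$ with $s=2\ell/z\in[1.1\kappa,1.2\kappa]$. We shall prove
$$\mathbb E\operatorname{Tr}Z^{2\ell}\le z^{2\ell}e^{C\eta}.\tag{A.3}$$
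Given (A.3), Jensen's and Markov's inequalities show that, with probability at least $1-e^{-u}$,
$$\|\hat Y-\mathbb E\hat Y\|\le ze^{(C\eta+u)/(2\ell)}\le z+C'\eta,$$
because $\ell\asymp z\ge\eta$. This proves the proposition.

*Step 3: two scalar bounds.* Truncation does not increase differences, so Lemma A.1(a) gives
$$\mathbb E\cosh(tZ_{ij})\le\exp(C\Lambda_{ij}t^2),\qquad0\le t\le\kappa.\tag{A.4}$$
Next let $k\ge1$. We have $y^{2k}/(2k)!\le e^y/\sqrt k$ for $y\ge0$, and $|Z_{ij}|\le z$. Separating the event $|Z_{ij}|\le1$, we get
$$\sqrt k\,\frac{\mathbb E(sZ_{ij})^{2k}}{(2k)!}\le e^s\,\mathbb EZ_{ij}^2+\int_1^zse^{sx}\,\mathbb P(|Z_{ij}|>x)\,dx\le Ce^{Cm}\Lambda_{ij}\,e^{sz}g(z).$$
The last step uses $\mathbb EZ_{ij}^2\le2\Lambda_{ij}$, $\mathbb P(|Z_{ij}|>x)\le2\mathbb P(Y_{ij}>x)$ and $s-\kappa\ge1/20$. Since $g(z)\le g(\tau)\le C/n$,
$$e^{-sz}\,\frac{\mathbb E(sZ_{ij})^{2k}}{(2k)!}\le\frac{Ce^{Cm}\Lambda_{ij}}{n\sqrt k}.\tag{A.5}$$

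*Step 4: counting walks.* A closed walk contributes to (A.3) only if it uses each pair $ij$ an even number $2k_{ij}$ of times. The array $k$ has connected support and $\sum_{i<j}k_{ij}=\ell$. Put $d_i=\sum_jk_{ij}$, so that $\sum_id_i=2\ell$, and let the support have $q+2$ vertices.

Replace each pair by $2k_{ij}$ labelled parallel edges. Every walk with array $k$ then corresponds to $\prod_{i<j}(2k_{ij})!$ Euler tours. In the classical description by transition systems, a tour is determined by its first directed edge and by a pairing of the $2d_i$ edges at each vertex $i$. Fix a vertex $a$ of the support. Once the other pairings are chosen, the edges at $a$ are linked into $d_a$ trails, and at most $2^{d_a-1}(d_a-1)!$ pairings at $a$ join them into one circuit. By Stirling's formula, the number of tours is at most
$$4\ell\,2^{d_a-1}(d_a-1)!\prod_{i\ne a}(2d_i-1)!!\le\frac{C\ell\,2^{q/2}}{\sqrt{d_a}}\prod_i\Big(\frac{2d_i}e\Big)^{d_i}.$$
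With $c_{ij}=\sqrt{d_id_j}/\ell$, the last product equals $(2\ell/e)^{2\ell}\prod_{i<j}c_{ij}^{2k_{ij}}$. Since $2\ell=sz$, the total contribution of the array $k$ is at most
$$\frac{C\ell\,2^{q/2}}{\sqrt{d_a}}\,z^{2\ell}e^{-sz}\prod_{i<j}\frac{\mathbb E(sc_{ij}Z_{ij})^{2k_{ij}}}{(2k_{ij})!}.\tag{A.6}$$

We have $c_{ij}\le1$ and $\sum_{i<j}c_{ij}^2\le2$. Moreover, *at most one pair has $c_{ij}>1/\sqrt2$*. Indeed, if $d_{(1)}\ge d_{(2)}\ge\cdots$ are the ordered values, then
$$d_{(1)}d_{(3)}\le d_{(1)}(2\ell-d_{(1)})/2\le\ell^2/2.$$

Choose a pair $ab$ that maximizes $c_{ab}$ over the support, and use its endpoint $a$ in (A.6). Put
$$h=\ell-k_{ab},\qquad t_{ij}=\kappa\min\{1,\sqrt2\,c_{ij}\},\qquad\gamma=0.72.$$
Every other pair in the support satisfies $(sc_{ij})^2\le\gamma t_{ij}^2$. Apply (A.5) to the pair $ab$, and note that $\ell/\sqrt{d_ak_{ab}}\le\ell/k_{ab}\le h+1$. Then (A.6) is at most
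$$Ce^{Cm}z^{2\ell}\,\frac{\Lambda_{ab}}n\,(h+1)\gamma^h\,2^{q/2}\prod_{ij\ne ab}\frac{\mathbb E(t_{ij}Z_{ij})^{2k_{ij}}}{(2k_{ij})!}.\tag{A.7}$$

*Step 5: summation.* For each array, choose a spanning tree of its support containing $ab$. Every vertex $i\notin\{a,b\}$ of the support has a parent $i^*$ in the direction of $\{a,b\}$. Fix $ab$, $h$, the vertex set, the values $d_i$ and the tree. This fixes the $t_{ij}$.

Sum the product in (A.7) over all the $k_{ij}$, $ij\ne ab$, keeping only the constraint $k_{ij}\ge1$ on tree edges. A tree edge gives $\mathbb E\cosh(t_{ij}Z_{ij})-1$, and any other pair gives $\mathbb E\cosh(t_{ij}Z_{ij})$. By (A.4), the inequality $e^x-1\le xe^x$ and $\sum c_{ij}^2\le2$, the result is at most
$$e^{Cm}\prod_{i\ne a,b}\frac{C\Lambda_{ii^*}d_id_{i^*}}{\ell^2}.$$

List the $q$ other vertices in all possible orders and divide by $q!$. The tree and the values $d_i$ are then defined on the abstract set $\{a,b,1,\dots,q\}$. Summing over the labels of $1,\dots,q$, from the leaves inwards, bounds the sum of $\prod_i\Lambda_{ii^*}$ by $v^{2q}$. Next, summing $\prod_id_id_{i^*}/\ell^2$ over all choices of parents gives at most $\prod_{i=1}^q(2d_i/\ell)$.

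Both $d_a$ and $d_b$ lie in $[\ell-h,\ell]$, which leaves at most $(h+1)^2$ choices. The other $d_i$ sum to at most $2h$, so $\gamma^h\le\gamma^{h/2}\prod_{i=1}^q\gamma^{d_i/4}$. Finally, $\sum_{a<b}\Lambda_{ab}\le n$. Altogether,
$$\mathbb E\operatorname{Tr}Z^{2\ell}\le Ce^{Cm}z^{2\ell}\sum_{h\ge0}(h+1)^3\gamma^{h/2}\sum_{q\ge0}\frac1{q!}\Big(\frac{Cv^2}\ell\sum_{d\ge1}d\gamma^{d/4}\Big)^q\le z^{2\ell}e^{C'(1+m+v^2/z)}.$$
This proves (A.3). ∎

**Proof of Theorem 1.** Let $y$ be a nonnegative unit leading eigenvector of $\Lambda$.

(i) Put $\eta=u+m+v^2/(L+v)\le\mathcal E$. By Proposition 2 with $w=L$, with probability at least $1-Ce^{-u}$,
$$\varrho(Y)\ge M\ge\tau-Cu,\qquad\|X\|\le z:=L+C\eta.$$
Here $z\ge\max\{u,v,\varrho,c\log n\}$ and $v^2/z\le2\eta$.

Lemma A.1 gives $\log\mathbb Ee^{-y^\top Xy/2}\le2m\sum_{i<j}y_i^2y_j^2\le m$. Hence, with probability at least $1-e^{-u}$,
$$\varrho(Y)\ge\varrho+y^\top Xy\ge\varrho-2(m+u).$$
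Thus $\varrho(Y)\ge L-C\mathcal E$.

For the upper bound, if $\varrho\le1$ then $\varrho(Y)\le z+1$, which suffices. If $\varrho>1$, then $r\le2mn/\varrho^2\le2n$, so $p=\lceil z\rceil$ satisfies $r^{1/(2p)}\le C$. Proposition 1(c),(d) and Markov's inequality give, with probability at least $1-2e^{-u}$,
$$\frac{\|\Lambda X\Lambda\|}{z^2}\le C\,\frac{\varrho\mu v+\varrho^2\sqrt{mz}+\mu^2z}{z^2}\le C'\mathcal E,\qquad
\frac{\|\Lambda X^2\|}{z^2}\le C\Big(\frac{\varrho v^2}{z^2}+\frac\varrho z+\varrho\sqrt{\frac mz}+\mu\Big)\le C'\mathcal E.\tag{A.8}$$
Lemma 1 now yields $\varrho(Y)\le L+C\mathcal E$. Since $\tau-Cu\le M\le\varrho(Y)$, we also have $|\max\{\varrho,M\}-L|\le C\mathcal E$, which gives the version with $M$.

(ii) Apply Proposition 1(a) with $p=\lceil u+\log N\rceil$. Since $m\le\varrho$ and $C_0$ is large, $\|X\|\le C_2v+\varrho/4$ with probability at least $1-e^{-u}$, for an absolute $C_2\ge1$. If $C_2v>\varrho/4$, then $\|X\|\le Cv^2/(v+\varrho)$ and Weyl's inequality suffices.

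Otherwise $v\le\varrho$ and $\|X\|\le\varrho/2$. Since $By=y$, we have $\varrho(Y)\ge\varrho-\|BXB\|$. Together with the second part of Lemma 1, this gives
$$|\varrho(Y)-\varrho|\le2\|BXB\|+4\|BX\|^2/\varrho.$$
Apply Proposition 1(b),(c) with $p=\lceil\bar u\rceil$. With probability at least $1-2e^{-u}$, the right side is at most
$$C\Big(\frac{\mu v}\varrho+\sqrt{mp}+\delta p+\frac{v^2+mp+\delta p^2}\varrho\Big).$$
The claim follows because $v,m,p\le\varrho$. ∎

**Proof of Proposition 3.** (a) By Lemma A.1, the number of clusters larger than $\tau+u$ is Poisson with mean at least $cng(\tau+u)\ge c'e^{-Cu}$. Any such cluster forces $\varrho(Y)>\tau+u$.

(b) For a star centered at node $1$, we have $\varrho^2=(N-1)m^2$, $v^2=(N-1)m$ and $\tau=O(\log N)$. By the law of large numbers, $\varrho(Y)^2=\sum_jY_{1j}^2=(1+o_{\mathbb P}(1))(\varrho^2+v^2)$. The ratio $v/\varrho$ is fixed, and $\sqrt{\varrho^2+v^2}-\varrho\ge v^2/(2(\varrho+v))$.

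(c) Here $\varrho=v^2=km$ and $\mu=m\sqrt k$. Also $\tau\le2\log n=(2/3+o(1))\varrho$, so $L=\varrho$ eventually. The total weight $S$ of one clique has mean $\bar S=k(k+1)m/2$, and $S-\bar S$ has cumulant generating function $\bar S\psi$. Put $\varepsilon=1/(2\sqrt k)$. Since $\psi(t)\ge t^2/2$ for $t\ge0$, Cramér's theorem gives, for large $m$,
$$\mathbb P\big(S\ge(1+\varepsilon)\bar S\big)\ge e^{-\varepsilon^2\bar S}\ge e^{-\varrho/4}.$$
With probability tending to one, this occurs in one of the $\lceil e^{\varrho/3}\rceil$ independent cliques. Then $\varrho(Y)\ge2S/(k+1)\ge\varrho+\mu/2$. ∎

**Proof of Corollary 1.** Since $1\le v^2/\varrho=o(\varrho)$ and $m\le\mu=o(\varrho)$, we have $\mathcal E=o(\varrho)$ for each fixed $u$. Apply Theorem 1(i). ∎

**Proof of Corollary 2.** The left side is at most $1$ and $\mathcal E\ge1$, so we may assume $\varrho>1$. Work on the event used in the proof of Theorem 1(i), and put $t=\min\{1,|\varrho-\tau|/\varrho\}$.

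If $\tau>\varrho$, then $(1+t)\varrho\le\tau$. Lemma 1 for the pair $((1+t)\Lambda,X)$ and (A.8) give $\|Y+t\Lambda\|\le L+C\mathcal E$. As $x^\top Yx\ge L-C\mathcal E$, we get $0\le x^\top\Lambda x\le C\mathcal E/t$.

If $\varrho>\tau$, then $(1+t)\max\{\tau,\varrho/2\}\le\varrho$. Proposition 2 with $w=\varrho/2$ gives $(1+t)\|X\|\le\varrho+C\mathcal E$, outside a further event of probability at most $Ce^{-u}$. Lemma 1 for the pair $(\Lambda,(1+t)X)$ and (A.8) give $\|Y+tX\|\le\varrho+C\mathcal E$. Thus $x^\top Xx\le C\mathcal E/t$, and
$$\varrho\ge x^\top\Lambda x=\varrho(Y)-x^\top Xx\ge\varrho-C\mathcal E/t.$$
Dividing by $\varrho$ completes both cases. ∎

**Proof of Corollary 3.** Constants may now depend on $H$. We have
$$\varrho\asymp v^2\asymp Nm,\qquad\mu\asymp\sqrt{m\varrho}\asymp\varrho/\sqrt N,\qquad r\le C.$$
If $\varrho<C_0(u+\log N)$, then $\mathcal E\le Cu$ and Theorem 1(i) applies. Otherwise $\tau\le2\log(e+N\varrho)\le\varrho$, since $C_0$ is large, and Theorem 1(ii) gives the bound $C(u+\sqrt{mu})$. ∎
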